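# Spectral Conditioning of Vandermonde Operators with Convex Frequency Sets via Adaptive Gaussian Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two-sided eigenvalue bounds for Vandermonde operators whose frequencies fill an arbitrary convex body $K\subset\mathbb R^d$. Fix any norm, let $K$ contain a ball of radius $R$, and let the nodes have periodic separation $\Delta$ in the dual norm. If $R\Delta\ge Cd^{3/2}\log^2(2d)$, the normalized Gram matrix differs from the identity by at most $C\big(d/(R\Delta)+d^3\log^4(2d)/(R\Delta)^2\big)$, with $C$ absolute. For the Euclidean norm the logarithms can be deleted, and both terms are optimal in the worst case. The case of one node gives a counting version of the flatness theorem: for a centrally symmetric convex body of lattice width much larger than $d^{3/2}\log^2(2d)$, the number of lattice points is asymptotic to the normalized volume. The exponent $3/2$ is optimal, whereas the sharp flatness theorem gives the exponent $2$. We also treat log-concave weights with Lipschitz logarithm.

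**Keywords:** multivariate Vandermonde operators, spectral conditioning, nonradial weights, lattice width, stochastic localization.

## 1. Introduction

The stability of recovering point sources from Fourier samples is governed by the spectrum of a Vandermonde operator. For nodes $\tau=(\tau_1,\dots,\tau_r)$ on the torus $\mathbb R^d/T\mathbb Z^d$, define $\Phi_\tau:\mathbb C^r\to\ell^2(\mathbb Z^d)$ by

$$
[\Phi_\tau x]_k=w_k\sum_{j=1}^r x_j e^{2\pi i\langle k/T,\tau_j\rangle},\qquad |w_k|^2=f(k/T),
\tag{1}
$$

where $f\ge0$ is a spectral energy density. We ask how large the separation must be, as a function of $d$, for the columns to be nearly orthogonal.

In dimension one this is answered by Beurling–Selberg approximation [16, 19]. For cubes of frequencies, Kunis, Nagel and Strotmann [13] and Li [15] obtain bounded condition numbers once the side length times the $\ell^\infty$ separation is a large multiple of $d$. Gabet, Ferreira Da Costa and Lee [9] treat radial densities of bounded variation by superposing the ball approximants of Holt and Vaaler [11]. For a Euclidean ball of radius $R$ and separation $\Delta\ge (d-1)/(\pi R)$, their relative spectral error is at most $2d/(R\Delta)$. They leave nonradial profiles open, and Li notes that the underlying extremal problem is open for other convex sets. One-sided approximants exist for general sets [5], but their constants depend on the dimension.

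For one node, the problem is to compare the number of lattice points in a body with its volume; see Vaaler [20] for balls. Kannan and Vempala [12] obtained such a comparison for $\mathbb Z^d$ and polytopes with $m$ facets that contain a Euclidean ball of radius of order $d\sqrt{\log m}$. For general bodies and lattices, the natural affine invariant is the lattice width $\mathrm w$. The best estimate known to us combines the covering radius bound of Freyer and Lucas [8, Proposition 1.6] with the linear flatness theorem of Song and Zhang [18] and Wang and Xue [22]; see [7, Lemma 6 and the following discussion]. For symmetric bodies it places the ratio of the count to the volume between $(1-d/\mathrm w)^d$ and $(1+d/\mathrm w)^d$. This is close to one only when $\mathrm w\gg d^2$.

The main contribution of this paper is a spectral estimate for every convex frequency set and every norm, with absolute constants. It shows that the dimensional exponent for this class is $3/2$. The linear dependence found for balls does not extend to convex sets, and the quadratic dependence given by the flatness theorem is unnecessary.

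The proof starts from the fact that sampling nearly reproduces the integral of a sufficiently wide Gaussian, for which we adapt an argument of Banaszczyk [1]. We cut a log-concave density into such Gaussian pieces so that its logarithm is nearly affine on most of them. In the Euclidean case one covariance serves for all pieces. For a general norm we adapt the covariance to the position, by a flow modeled on Eldan's stochastic localization [6]. The main new step, Proposition 3.2, uses a monotone quantity along this flow to show that the error decays like the inverse *square* of the bandwidth, up to logarithms. This gives lower spectral bounds. Combined with the Prékopa–Leindler inequality, it also gives upper bounds.

Section 2 states the results. Section 3 develops the localization principle, Section 4 proves the spectral estimates, and Section 5 discusses what remains open. The appendices contain the technical lemmas and the examples.

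**Notation.** Throughout, $d\ge2$, and $C,c>0$ are absolute constants whose values may change. We write $|\cdot|$ for the Euclidean norm and for volume, $\preceq$ for the order on symmetric matrices, and $t_+=\max\{t,0\}$. The vector $g$ is standard Gaussian, and $\gamma_\Sigma$ is the centered Gaussian density with covariance $\Sigma\succ0$. The Fourier transform has kernel $e^{-2\pi i\langle\xi,t\rangle}$.

## 2. Main results

### 2.1. Convex frequency sets and log-concave weights

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with closed unit ball $B$ and dual norm $\|\cdot\|_*$. The separation is

$$
\Delta=\min\{\|\tau_j-\tau_l+Tn\|_*:\ n\in\mathbb Z^d,\ j\ne l\text{ or }n\ne0\}.
$$

For the Euclidean norm this is the definition in [9]. With $E=\int f$, put

$$
\varepsilon=\Big\|\frac{\Phi_\tau^*\Phi_\tau}{T^dE}-I_r\Big\|_{\rm op}.
$$

If $\varepsilon<1$, then $\operatorname{cond}(\Phi_\tau)^2\le(1+\varepsilon)/(1-\varepsilon)$. Set $L=1$ if $\|\cdot\|=|\cdot|$, and $L=\log(2d)$ otherwise.

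**Theorem 2.1 (Convex conditioning bound).** *There is an absolute constant $C$ with the following property. Let $f=\mathbf 1_K$, where $K$ is a convex body containing a translate of $RB$. If $R\Delta\ge Cd^{3/2}L^2$, then*

$$
\varepsilon\le C\left(\frac d{R\Delta}+\frac{d^3L^4}{(R\Delta)^2}\right).
\tag{2}
$$

No symmetry or smoothness of $K$ is assumed, and the bound is independent of $r$. The first term in (2) comes from the jump of $f$. It is absent in the next result, for which we set

$$
\delta_\lambda=\frac{d+\log\lambda}{\lambda^2}\quad\text{if }\|\cdot\|=|\cdot|,
\qquad
\delta_\lambda=\frac{d\log^4\lambda}{\lambda^2}\quad\text{otherwise}.
$$

**Theorem 2.2 (Log-concave weights).** *There is an absolute constant $C$ with the following property. Let $f=e^{-V}$ be integrable, with $V$ convex and $\sigma$-Lipschitz for $\|\cdot\|$. If $\lambda:=\Delta/\sigma\ge C\sqrt d\,L^2$, then $\varepsilon\le C\delta_\lambda$.*

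Both proofs are given in Section 4.

### 2.2. Lattice points and lattice width

For a full-rank lattice $\mathcal L$ with dual $\mathcal L^*$, the lattice width of $K$ is

$$
\mathrm w=\min_{t\in\mathcal L^*\setminus\{0\}}\ \max_{\xi,\xi'\in K}\langle t,\xi-\xi'\rangle .
$$

**Corollary 2.3 (Counting flatness theorem).** *Let $K$ be a centrally symmetric convex body, with arbitrary center. If $\mathrm w\ge Cd^{3/2}\log^2(2d)$, then*

$$
\left|\frac{\#(K\cap\mathcal L)\det\mathcal L}{|K|}-1\right|
\le C\left(\frac d{\mathrm w}+\frac{d^3\log^4(2d)}{\mathrm w^2}\right).
$$

*Proof.* Map $\mathcal L$ linearly onto $\mathbb Z^d$. Apply Theorem 2.1 with $B=(K-K)/2$ and $R=T=r=1$, so that $\Delta=\mathrm w/2$. ∎

Symmetry is necessary here. For an integer $\mathrm w\geq1$, the simplex $\mathrm w\operatorname{conv}\{0,e_1,\dots,e_d\}$ has lattice width $\mathrm w$. Its ratio of count to volume is $\prod_{j\le d}(1+j/\mathrm w)\ge1+d^2/(2\mathrm w)$.

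### 2.3. Optimality of the two regimes

**Proposition 2.4 (Lower bounds).** *Let the norm be Euclidean and let $\mathrm w\ge d$. There are a symmetric convex body $K\supseteq RB$, a period $T$, and nodes with $R\Delta\ge\mathrm w$ such that, for $f=\mathbf 1_K$,*

$$
\log\operatorname{cond}(\Phi_\tau)\ge c\left(\frac d{\mathrm w}+\frac{d^3}{\mathrm w^2}\right).
$$

*The same lower bound holds for $\big|\log(\#(K\cap\mathcal L)\det\mathcal L/|K|)\big|$, for some lattice and some centrally symmetric convex body of lattice width at least $\mathrm w$.*

The proof is given in Appendix C. Consequently, for the Euclidean norm and $\mathrm w\ge Cd^{3/2}$, the supremum of $\varepsilon$ over all convex bodies and nodes with $R\Delta\ge\mathrm w$ is comparable to $d/\mathrm w+d^3/\mathrm w^2$, uniformly in $d$. The two regimes meet at $\mathrm w=d^2$.

The factor $d/\lambda^2$ in Theorem 2.2 is also needed. For the $\ell^1$ norm, $V=\|\cdot\|_1$, $r=1$ and $T=\lambda\ge1$, we have $1+\varepsilon=\big(\frac1{2\lambda}\coth\frac1{2\lambda}\big)^d\ge1+cd/\lambda^2$.

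## 3. A Gaussian localization principle

From now on, $V$ is convex and $1$-Lipschitz, and $E_V=\int e^{-V}<\infty$. We assume $\lambda\ge C\sqrt d\,L^2$ with $C$ large, and put $p=\sqrt{2\log\lambda}$. Then $p\ge2$, $\sqrt d+p\le\lambda$, and $\delta_\lambda$ is below any prescribed absolute constant.

### 3.1. The Gaussian defect

Define

$$
U(y,\Sigma)=-\log(e^{-V}*\gamma_\Sigma)(y),\qquad
\Gamma(y,\Sigma)=\mathbb E\,U\big(y+\tfrac14\Sigma^{1/2}g,\Sigma\big)-U(y,\Sigma).
$$

The function $U(\cdot,\Sigma)$ is smooth and $1$-Lipschitz, and it is convex by Prékopa's theorem. Hence $\Gamma\ge0$. A small defect $\Gamma$ forces $V$ to be nearly affine on a slightly enlarged Gaussian. Put $\rho=\sqrt{65/64}$.

**Lemma 3.1 (Local linearization).** *There is an absolute $c_0>0$ with the following property. Suppose $\Gamma=\Gamma(y,\Sigma)\le c_0$, and put $\theta=\nabla U(y,\Sigma)$ and $a=y-\Sigma\theta$. Then $V=A+W$, where $A$ is affine with gradient $\theta$, $W\ge0$ is convex, and*

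$$
\mathbb E\min\{1,W(X)\}\le C\Gamma
\tag{3}
$$

*for every Gaussian vector $X$ with mean $a$ and covariance $\preceq\rho^2\Sigma$. With $D=\exp(-A(a)-\frac12\langle\Sigma\theta,\theta\rangle)$,*

$$
\gamma_\Sigma(\xi-y)=De^{A(\xi)}\gamma_\Sigma(\xi-a),\qquad e^{-U(y,\Sigma)}\le D\le2e^{-U(y,\Sigma)}.
\tag{4}
$$

A proof is given in Appendix A. We will also use a reflection inequality. If $W\ge0$ is convex, one of $W(\xi\pm Z)$ is at least $W(\xi)$. For a symmetric random vector $Z$, this gives

$$
\min\{1,W(\xi)\}\le2\,\mathbb E\min\{1,W(\xi+Z)\}.
\tag{5}
$$

### 3.2. From local errors to global errors

For $u\ge0$, define a norm on $d\times d$ matrices by

$$
[N]_u=\mathbb E\|Ng\|_*+u\max_{|z|=1}\|Nz\|_* .
$$

It depends only on $NN^{\mathsf T}$, and $Q\mapsto[Q^{1/2}]_u$ is subadditive on positive semidefinite matrices. The *bandwidth* of $\Sigma$ is $b(\Sigma)=[\Sigma^{-1/2}]_p$. Call $\Sigma$ *admissible* if $18C_0\,b(\Sigma)\le\lambda$, where $C_0$ is the absolute constant of Lemma 4.1.

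A function $F(y,\Sigma)$, measurable in $y$, is a *subsolution* if

$$
F(\cdot,\Sigma+\Sigma')\le F(\cdot,\Sigma)*\gamma_{\Sigma'}\qquad\text{for all }\Sigma,\Sigma'\succ0.
$$

Supersolutions satisfy the reverse inequality, and solutions satisfy both. For example, $e^{-U}$ is a solution. The positive part of a subsolution is a subsolution.

**Proposition 3.2 (Localization principle).** *Let $\eta\ge0$ and $M\ge1$. Let $F$ be a subsolution with $0\le F\le e^{-U}$, and suppose that $F\le(\eta+M\Gamma)e^{-U}$ whenever $\Sigma$ is admissible. Then, for some $\Sigma_0$,*

$$
\int F(y,\Sigma_0)\,dy\le(\eta+CM\delta_\lambda)E_V .
$$

*Proof for the Euclidean norm.* The matrix $\Sigma_0=\varsigma^2I$, with $\varsigma=18C_0(\sqrt d+p)/\lambda$, is admissible. Write $U=U(\cdot,\Sigma_0)$. The heat equation and integration by parts give

$$
\int\Gamma e^{-U}=\frac12\int_0^{\varsigma^2/16}\!\!\int\langle\nabla U,\nabla U*\gamma_{tI}\rangle e^{-U}\,dy\,dt\le\frac{\varsigma^2}{32}E_V\le C\delta_\lambda E_V .\qquad∎
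$$

For a general norm, John's theorem provides $N_0$ with $|z|/\sqrt d\le\|N_0z\|_*\le|z|$. Take $\Sigma_0=(\sqrt d+p)^2(N_0N_0^{\mathsf T})^{-1}$. Then

$$
b(\Sigma_0)\le1,\qquad\langle\Sigma_0\theta,\theta\rangle\le\lambda^4\quad\text{whenever }\|\theta\|_*\le1.
\tag{6}
$$

We also introduce a temperature $q\in[1,2]$:

$$
U_q(y,\Sigma)=-q\log(e^{-V/q}*\gamma_{q\Sigma})(y).
$$

Let $\partial_H$ denote the derivative in $\Sigma$ in the direction $H$. The heat equation reads

$$
\partial_HU_q=\tfrac q2\operatorname{tr}(H\nabla^2U_q)-\tfrac12\langle H\nabla U_q,\nabla U_q\rangle .
\tag{7}
$$

**Lemma 3.3 (Derivative estimates).** *Let $\Sigma\preceq\Sigma_0$, and let $S$ and $S'$ be the second and third derivatives of $z\mapsto U_q(y+\Sigma^{1/2}z,\Sigma)$ at $0$. The following hold with $\Lambda=C\log\lambda\ge1$.*

*(a) $0\preceq S\preceq I$, and $\|S'(u,\cdot,\cdot)\|_{\rm HS}^2\le4\min\{\langle Su,u\rangle,1-\langle Su,u\rangle\}$ for $|u|=1$.*

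*(b) $0\le\partial_qU_q\le\frac\Lambda2\operatorname{tr}S+\lambda^{-2}$.*

*(c) $[\nabla^2U_q\,\Sigma^{1/2}]_p\le\Lambda$.*

A proof is given in Appendix A.

### 3.3. Proof of Proposition 3.2 for a general norm

The hypotheses imply $F\le(\eta+2M(1-e^{-\Gamma}))e^{-U}$ for admissible $\Sigma$. Thus

$$
G=\frac{(\eta+2M)e^{-U}-F}{2M}
$$

is a nonnegative supersolution, and $G\ge e^{-U-\Gamma}$ for admissible $\Sigma$. It suffices to prove

$$
G(\cdot,\Sigma_0)\ge\exp\big(-U(\cdot,\Sigma_0)-C\delta_\lambda\big).
\tag{8}
$$

For a horizon $t_*>0$ chosen below and $0\le t\le t_*$, set

$$
\beta_t=\frac{e^{t-t_*}}{16},\qquad
\kappa_t=\Lambda e^{t/4},\qquad
q_t=1+\frac{\beta_t}{\kappa_t},\qquad
v_t=\frac{1+e^{-t/4}}{1-8\beta_t}.
$$

Define

$$
\begin{aligned}
\bar U(t,y,\Sigma)&=\mathbb E\,U_{q_t}\big(y+\sqrt{\beta_t}\,\Sigma^{1/2}g,\Sigma\big)+(2-q_t)\lambda^{-2},\\
H(t,y,\Sigma)&=v_t\big(\Sigma+\kappa_t\,\Sigma\,\nabla^2\bar U\,\Sigma\big)\succ0 .
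\end{aligned}
$$

We will decrease $\Sigma$ at the rate $H$. The first part of $H$ refines all directions equally. The second refines those in which $\bar U$ is curved.

*Step 1: A differential inequality.* We claim that, for $\Sigma\preceq\Sigma_0$,

$$
\mathcal D:=\partial_t\bar U-\partial_H\bar U+\tfrac12\operatorname{tr}(H\nabla^2\bar U)-\tfrac12\langle H\nabla\bar U,\nabla\bar U\rangle\le0 .
\tag{9}
$$

Use linear coordinates in which $\Sigma=I$, and omit the subscript $t$. Put $X=y+\sqrt\beta\,g$ and $\bar S=\nabla^2\bar U=\mathbb E\,S(X)$. Equation (7), together with the dependence of the average on $\Sigma$, gives

$$
\partial_H\bar U=\tfrac{q+\beta}2\operatorname{tr}(H\bar S)-\tfrac12\mathbb E\langle H\nabla U_q(X),\nabla U_q(X)\rangle .
$$

Lemma 3.3(b) gives $2\partial_t\bar U\le(\dot\beta+\Lambda\dot q)\operatorname{tr}\bar S$. Therefore

$$
2\mathcal D\le(\dot\beta+\Lambda\dot q)\operatorname{tr}\bar S-(\beta+\beta/\kappa)\operatorname{tr}(H\bar S)+\operatorname{tr}\big(H\operatorname{Cov}\nabla U_q(X)\big).
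\tag{10}
$$

Let $u$ be a unit eigenvector of $\bar S$, with eigenvalue $s\in[0,1]$. Then $Hu=v(1+\kappa s)u$. Two applications of the Gaussian Poincaré inequality, followed by Lemma 3.3(a), yield

$$
\begin{aligned}
\operatorname{Var}\langle\nabla U_q(X),u\rangle
&\le\beta\,\mathbb E|S(X)u|^2\\
&\le\beta s^2+\beta^2\,\mathbb E\|S'(X)(u,\cdot,\cdot)\|_{\rm HS}^2\\
&\le\beta s^2+4\beta^2\min\{s,1-s\}\le\beta s^2+8\beta^2s(1-s).
\end{aligned}
$$

The contribution of $u$ to the right side of (10) is thus at most

$$
s\Big\{\dot\beta+\Lambda\dot q-v\beta(1+\kappa s)\big[\kappa^{-1}+(1-8\beta)(1-s)\big]\Big\}.
$$

Here

$$
(1+\kappa s)\big[\kappa^{-1}+(1-8\beta)(1-s)\big]\ge s+(1-8\beta)(1-s)\ge1-8\beta,
$$

while $\dot\beta+\Lambda\dot q=\beta(1+\frac34e^{-t/4})\le v\beta(1-8\beta)$. Every contribution is nonpositive, which proves (9).

*Step 2: Growth of the bandwidth.* Return to the original coordinates, in which $\bar S=\Sigma^{1/2}\nabla^2\bar U\,\Sigma^{1/2}$. For small $\zeta>0$, we have $(\Sigma-\zeta H)^{-1}=NN^{\mathsf T}$ with

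$$
N=\Sigma^{-1/2}\big(I-\zeta v(I+\kappa\bar S)\big)^{-1/2}
=\Sigma^{-1/2}+\frac{\zeta v}2\big(\Sigma^{-1/2}+\kappa\nabla^2\bar U\,\Sigma^{1/2}\big)+O(\zeta^2).
$$

Lemma 3.3(c) and the triangle inequality give

$$
b(\Sigma-\zeta H)\le b(\Sigma)+\frac{\zeta v}2\big(b(\Sigma)+\kappa\Lambda\big)+O(\zeta^2).
\tag{11}
$$

The remainder is uniform in $t$ and $y$, and locally uniform in $\Sigma$.

Let $b_t$ solve $\dot b_t=\frac{v_t}2(b_t+\kappa_t\Lambda)+1$ with $b_0=1$. Since $1\le v_t\le4$ and $\int_0^{t_*}(v_t-1)\,dt\le9$,

$$
b_{t_*}\le e^{(9+t_*)/2}\Big(1+\int_0^\infty e^{-t/2}(2\Lambda^2e^{t/4}+1)\,dt\Big)\le C_1\Lambda^2e^{t_*/2}.
$$

Choose $t_*$ so that the last expression equals $\lambda/(18C_0)$. Then $t_*>0$, because $\delta_\lambda$ is small, and

$$
\beta_0\le C\Lambda^4/\lambda^2.
\tag{12}
$$

The sets $\mathcal S_t=\{0\prec\Sigma\preceq\Sigma_0:b(\Sigma)\le b_t\}$ lie in one compact set of admissible matrices. By (11), for all sufficiently small $\zeta$, the step $\Sigma\mapsto\Sigma-\zeta H(t,y,\Sigma)$ maps $\mathcal S_t$ into $\mathcal S_{t+\zeta}$, for every $y$ and every $t\le t_*-\zeta$.

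*Step 3: Comparison.* Put $Y=e^{-\bar U}$. The derivatives of $\bar U$ in $(t,y,\Sigma)$ of orders one to three are bounded uniformly in $t$ and $y$, and locally uniformly in $\Sigma$. To see this at $y_0$, replace $V$ by $V(y_0+\cdot)-V(y_0)$, which is bounded in modulus by $\|\cdot\|$, and differentiate under the integral. Taylor's formula and (9) now give

$$
\frac{\mathbb E\,Y(t+\zeta,\ y+\sqrt\zeta\,H^{1/2}g,\ \Sigma-\zeta H)}{Y(t,y,\Sigma)}=1-\zeta\mathcal D+o(\zeta)\ge1-o(\zeta),
\tag{13}
$$

uniformly in $t$, $y$ and $\Sigma\in\mathcal S_t$.

Since $U_q\ge U$ and $\beta_{t_*}=1/16$, we have $Y(t_*,\cdot,\Sigma)\le e^{-U-\Gamma}\le G$ on $\mathcal S_{t_*}$. The supersolution property gives

$$
G(y,\Sigma)\ge\mathbb E\,G(y+\sqrt\zeta\,H^{1/2}g,\Sigma-\zeta H).
$$

Take $\zeta=t_*/n$ and induct backwards in $t$ using (13). As $n\to\infty$, we obtain $G(\cdot,\Sigma_0)\ge Y(0,\cdot,\Sigma_0)$. Finally, parts (a) and (b) of Lemma 3.3 give

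$$
\bar U(0,\cdot,\Sigma_0)\le U(\cdot,\Sigma_0)+\beta_0d+\lambda^{-2}.
$$

Together with (12), this proves (8). ∎

## 4. Sampling and proof of the spectral bounds

### 4.1. Sampling Gaussian pieces

Let $\mathcal N_\lambda$ consist of all translates of the measures

$$
\nu=T^{-d}\sum_{k\in\mathbb Z^d}\Big|\sum_jx_je^{2\pi i\langle k/T,\tau_j\rangle}\Big|^2\operatorname{Dirac}_{k/T},
\tag{14}
$$

where $|x|=1$, $\Delta\ge\lambda$, and $T,r$ are arbitrary. For the measure (14), $\|\Phi_\tau x\|_{\ell^2}^2=T^d\int f\,d\nu$. We must therefore compare $\int f\,d\nu$ with $\int f$. If $\nu\in\mathcal N_\lambda$ and $a>0$, the dilate $\Omega\mapsto a^d\nu(\Omega/a)$ belongs to $\mathcal N_{\lambda/a}$.

**Lemma 4.1 (Gaussian sampling).** *There is an absolute $C_0$ with the following property. If $u\ge2$ and $C_0[\Sigma^{-1/2}]_u\le\lambda$, then for all $\nu\in\mathcal N_\lambda$, $a\in\mathbb R^d$ and $\|\omega\|_*\le\lambda/2$,*

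$$
\Big|\int e^{2\pi i\langle\omega,\xi\rangle}\gamma_\Sigma(\xi-a)\,(d\nu-d\xi)\Big|\le4e^{-u^2}.
$$

A proof is given in Appendix B. For admissible $\Sigma$ we may take $u=p$, and the error is at most $4\lambda^{-2}$.

Define the finite function $U_\nu$ by

$$
e^{-U_\nu(y,\Sigma)}=\int e^{-V(\xi)}\gamma_\Sigma(\xi-y)\,d\nu(\xi).
$$

Then $e^{-U_\nu}$ is a solution, and its integral in $y$ is $\int e^{-V}d\nu$.

**Lemma 4.2 (Local sampling errors).** *Let $\Sigma$ be admissible and $\Gamma(y,\Sigma)\le c_0$. For $\nu\in\mathcal N_\lambda$ and any measurable family $(\nu_s)_{0\le s\le1}$ in $\mathcal N_\lambda$, we have at $(y,\Sigma)$*

$$
|e^{-U_\nu}-e^{-U}|\le C(\Gamma+\lambda^{-2})e^{-U},
\tag{15}
$$

$$
\Big|\int_0^1\!\!\int_{\{V\le s\}}\gamma_\Sigma(\xi-y)\,(d\nu_s-d\xi)\,ds\Big|\le C(\Gamma+\lambda^{-1})e^{-U}.
\tag{16}
$$

*Proof.* Use the notation of Lemma 3.1, note that $\|\theta\|_*\le1$, and write $\gamma=\gamma_\Sigma(\cdot-a)$. Put $h=6C_0/\lambda$. Let $Z$ be a centered Gaussian vector, independent of $g$, with inverse covariance

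$$
P=64\Sigma^{-1}+h^{-2}\theta\theta^{\mathsf T}.
$$

Then $X=a+\Sigma^{1/2}g+Z$ satisfies (3), and $\mathbb P(|\langle\theta,Z\rangle|\le h)\ge2/3$.

For fixed $z$, the function $\xi\mapsto\gamma_{P^{-1}}(z-\xi)\gamma(\xi)$ is a multiple of a Gaussian density with inverse covariance $P+\Sigma^{-1}$. Moreover,

$$
[(P+\Sigma^{-1})^{1/2}]_2\le9b(\Sigma)+3/h\le\lambda/C_0 .
$$

Lemma 4.1 with $u=2$ and Tonelli's theorem give, for Borel $\psi\ge0$,

$$
\int\mathbb E\,\psi(\xi+Z)\,\gamma(\xi)\,d\nu(\xi)\le2\,\mathbb E\,\psi(X).
\tag{17}
$$

This also holds with Lebesgue measure in place of $\nu$. By (3), (5) and (17), the integral of $(1-e^{-W})\gamma$ against either measure is at most $C\Gamma$. Since $|\int\gamma\,d\nu-1|\le4\lambda^{-2}$, (15) follows from (4).

For (16), by (4) it suffices to bound the averaged sampling error of $e^A\mathbf 1_{\{V\le s\}}\gamma$ by $C(\Gamma+\lambda^{-1})$. Let $\chi(t)=e^t\mathbf 1_{\{t\le0\}}$. Then

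$$
0\le e^s\chi(A-s)-e^A\mathbf 1_{\{V\le s\}}\le e\,\mathbf 1_{\{A\le s<V\}}.
\tag{18}
$$

If $A(\xi)\le s<V(\xi)$, convexity of $V$ and symmetry of $Z$ imply

$$
\mathbb P\big(A(\xi+Z)-h\le s<V(\xi+Z)\big)\ge1/3 .
$$

Hence (17) gives

$$
\int_0^1\!\!\int_{\{A\le s<V\}}\gamma\,d\nu_s\,ds
\le6\int_0^1\mathbb P\big(A(X)-h\le s<V(X)\big)\,ds
\le6h+C\Gamma .
$$

The same bound holds for Lebesgue measure. By (18), it remains to treat $\chi(A-s)\gamma$.

The function $\chi$ has total variation $2$. By [19, Corollary 12], there are integrable continuous functions $\chi^-\le\chi\le\chi^+$ with Fourier support in $[-\lambda/2,\lambda/2]$ and $\int(\chi^+-\chi^-)\le4/\lambda$. Their Fourier transforms have $L^1$ norm at most $2\lambda$. Fourier inversion and Lemma 4.1 yield

$$
\Big|\int\chi(A-s)\gamma\,(d\nu_s-d\xi)\Big|\le\frac8\lambda+\int(\chi^+-\chi^-)(A-s)\,\gamma\,d\xi .
$$

The integral of the right side over $s\in[0,1]$ is at most $12/\lambda$. ∎

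In applying Proposition 3.2, we need only check points with $\Gamma\le c_0$. Elsewhere its hypothesis follows from $F\le e^{-U}$ once $M\ge1/c_0$.

### 4.2. Proof of Theorem 2.2

After a dilation, $\sigma=1$. Fix $\nu\in\mathcal N_\lambda$.

*Step 1: The lower bound.* By (15), Proposition 3.2 applies to $F=(e^{-U}-e^{-U_\nu})_+$ with $\eta=C\lambda^{-2}$. It gives

$$
\int e^{-V}d\nu\ge(1-C\delta_\lambda)E_V .
$$

*Step 2: A supersolution for the upper bound.* Let $\alpha=1-1/\rho$, and define $\Psi$ with values in $(-\infty,\infty]$ by

$$
(1-\alpha)\Psi(y,\Sigma)=\sup_{y'}\big\{U((1-\alpha)y+\alpha y',\Sigma)-\alpha U_\nu(y',\Sigma)\big\}.
$$

Thus, at each $\Sigma$, $e^{-\Psi}$ is the largest function satisfying

$$
e^{-U((1-\alpha)y+\alpha y')}\ge\big(e^{-\Psi(y)}\big)^{1-\alpha}\big(e^{-U_\nu(y')}\big)^\alpha\qquad\text{for all }y,y'.
\tag{19}
$$

Since $\gamma_{\Sigma'}$ is log-concave, the Prékopa–Leindler inequality shows that (19) persists when the three functions $e^{-U}$, $e^{-\Psi}$, $e^{-U_\nu}$ are convolved with $\gamma_{\Sigma'}$. The first and third are solutions. By maximality, $e^{-\Psi}$ is a supersolution.

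*Step 3: Its local error.* Let $\Sigma$ be admissible and $\Gamma(y,\Sigma)\le c_0$. Use the notation of Lemma 3.1, in coordinates with $\Sigma=I$. Given $y'$, let $m$ minimize $V(\xi)+\frac12|\xi-y'|^2$. This function exceeds its minimum by at least $\frac12|\xi-m|^2$, so Lemma 4.1 gives

$$
U_\nu(y')\ge V(m)+\tfrac12|m-y'|^2-4\lambda^{-2}.
\tag{20}
$$

Put $y''=(1-\alpha)y+\alpha y'$, $a''=(1-\alpha)a+\alpha m$, and $z=y''-a''=(1-\alpha)\theta+\alpha(y'-m)$. Then

$$
e^{-U(y'')}=e^{-|z|^2/2}\,\mathbb E\,e^{-V(a''+g)+\langle z,g\rangle}.
$$

Since $a''+g=(1-\alpha)(a+\rho g)+\alpha m$, convexity gives

$$
V(a''+g)\le(1-\alpha)A(a)+\alpha V(m)+\langle\theta,g\rangle+W(a+\rho g).
$$

Pair $g$ with $-g$ and use the arithmetic–geometric mean inequality. By (3),

$$
\mathbb E\,e^{-W(a+\rho g)+\langle z-\theta,g\rangle}\ge\mathbb E\,e^{-[W(a+\rho g)+W(a-\rho g)]/2}\ge1-C\Gamma .
$$

We may take $c_0$ small enough that this is at least $1/2$. Convexity of $|\cdot|^2$, then (4) and (20), yield

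$$
\begin{aligned}
U(y'')&\le(1-\alpha)\big(A(a)+\tfrac12|\theta|^2\big)+\alpha\big(V(m)+\tfrac12|m-y'|^2\big)+C\Gamma\\
&\le(1-\alpha)U(y)+\alpha U_\nu(y')+C(\Gamma+\lambda^{-2}).
\end{aligned}
$$

Thus $\Psi\le U+C(\Gamma+\lambda^{-2})$ at $(y,\Sigma)$.

Proposition 3.2 now applies to $F=(e^{-U}-e^{-\Psi})_+$ and gives $\int e^{-\Psi(y,\Sigma_0)}dy\ge(1-C\delta_\lambda)E_V$. Applying the Prékopa–Leindler inequality to (19), we obtain

$$
E_V\ge\big((1-C\delta_\lambda)E_V\big)^{1-\alpha}\Big(\int e^{-V}d\nu\Big)^\alpha .
$$

As $\alpha$ is absolute and $\delta_\lambda$ is small, $\int e^{-V}d\nu\le(1+C\delta_\lambda)E_V$. ∎

### 4.3. Proof of Theorem 2.1

Put $\lambda=R\Delta/(4d)$. After a translation and a dilation, $K\supseteq2dB$ and $\nu\in\mathcal N_{2\lambda}$. Let $j_K$ be the gauge of $K$, and set

$$
V=2d\,(j_K-1)_+,\qquad a_s=1+\frac s{2d}.
$$

Then $V$ is convex and $1$-Lipschitz, $\{V\le s\}=a_sK$ for $s\ge0$, and

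$$
E_V=|K|\int_0^\infty a_s^d\,e^{-s}\,ds\le2|K|.
$$

For $0\le s\le1$, let $\nu_s(\Omega)=a_s^d\nu(\Omega/a_s)$. These measures belong to $\mathcal N_\lambda$.

Consider the two families $f_s=e^{-1}\mathbf 1_{\{V\le s\}}$ and $f_s=e^{-V}-e^{-1}\mathbf 1_{\{V\le s\}}$. Both satisfy $0\le f_s\le e^{-V}$. For either one,

$$
F(y,\Sigma)=\Big(\int_0^1\!\!\int f_s(\xi)\gamma_\Sigma(\xi-y)\,(d\xi-d\nu_s)\,ds\Big)_+
$$

is a subsolution bounded by $e^{-U}$. Lemma 4.2 and Proposition 3.2 give

$$
\int_0^1\!\!\int f_s\,(d\nu_s-d\xi)\,ds\ge-C(\lambda^{-1}+\delta_\lambda)|K|.
\tag{21}
$$

The two families add up to $e^{-V}$. By Section 4.2, the sum of the two left sides of (21) is at most $C\delta_\lambda|K|$. Each is therefore at most $C(\lambda^{-1}+\delta_\lambda)|K|$ in absolute value. For the first family, the left side equals $e^{-1}(\nu(K)-|K|)\int_0^1a_s^d\,ds$. Hence

$$
\big|\nu(K)-|K|\big|\le C(\lambda^{-1}+\delta_\lambda)|K|.
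$$

It remains to check that $\delta_\lambda\le C(\lambda^{-1}+dL^4\lambda^{-2})$. This is immediate in the Euclidean case. Otherwise, $\log\lambda\le2L$ when $\lambda\le(2d)^2$, and $d\log^4\lambda\le C\lambda$ when $\lambda>(2d)^2$. This proves (2). ∎

## 5. Discussion and perspectives

For Euclidean separation, the worst-case conditioning of convex frequency sets is now determined up to absolute constants in the range $R\Delta\ge Cd^{3/2}$. Over all norms, and for lattice points in symmetric bodies, the threshold lies between constant multiples of $d^{3/2}$ and $d^{3/2}\log^2(2d)$.

We do not know whether the logarithms can be removed. One comes from Pisier's inequality in Lemma 3.3(c), and the other from the entropy estimate in Lemma 3.3(b). For $d\le R\Delta\ll d^{3/2}$, Proposition 2.4 gives condition numbers as large as $\exp(cd^3/(R\Delta)^2)$. No matching upper bound in that range is proved here.

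## Appendix A. Strongly log-concave measures

Let $z$ be a centered random vector with density $\phi\gamma_I$, where $\phi>0$ is log-concave. We use four published results.

- **Brascamp–Lieb [2].** $\operatorname{Var}\psi(z)\le\mathbb E|\nabla\psi(z)|^2$ for smooth $\psi$.
- **Caffarelli [3, 4].** The Brenier map between probability densities $e^{-P_1}$ and $e^{-P_2}$, with $\nabla^2P_1\preceq a_1I$ and $\nabla^2P_2\succeq a_2I\succ0$, is $\sqrt{a_1/a_2}$-Lipschitz.
- **Hargé [10].** $\mathbb E\,\psi(z)\le\mathbb E\,\psi(g)$ for convex $\psi$.
- **Pisier [17, Theorem 2.5].** If $F:\mathbb R^d\to B$ is measurable and $J=\mathbb E[F(g)g^{\mathsf T}]$, then $\mathbb E\|Jg\|\le C\log(2d)$.

Write $\operatorname{ent}$ for differential entropy and $\mathcal I$ for Fisher information. Part (iii) below is in the spirit of the HSI inequality of [14].

**Lemma A.1.** *Put $S=I-\operatorname{Cov}z$ and $s=\operatorname{tr}S$.*

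*(i) $0\preceq S\preceq I$, and $\|\mathbb E\langle z,u\rangle zz^{\mathsf T}\|_{\rm HS}^2\le4\min\{\langle Su,u\rangle,1-\langle Su,u\rangle\}$ for $|u|=1$.*

*(ii) The total variation distance between $z$ and $g$ is at most $3s$.*

*(iii) For $t>0$, $\ 0\le2(\operatorname{ent}g-\operatorname{ent}z)\le(2+\log(1+1/t))s+t\,\mathcal I(z)$.*

*(iv) If $\Theta$ is a random vector with $\|\Theta\|_*\le1$, then $[\mathbb E\,\Theta z^{\mathsf T}]_p\le C\log(2d)+p$.*

*Proof.* (i) The form $\mathcal Q(\psi,\psi')=\mathbb E\langle\nabla\psi,\nabla\psi'\rangle-\operatorname{Cov}(\psi,\psi')$ is positive semidefinite. Take $\psi=\langle z,u\rangle$ and $\psi'=\langle Mz,z\rangle$, with $M$ symmetric and $\|M\|_{\rm HS}=1$. Then $\mathcal Q(\psi,\psi)=\langle Su,u\rangle$, so $S\succeq0$. Both $\mathcal Q(\psi',\psi')$ and $\operatorname{Var}\psi'$ are at most $\mathbb E|2Mz|^2\le4$. Since $z$ is centered, $\mathcal Q(\psi,\psi')=-\operatorname{Cov}(\psi,\psi')$. Apply the Cauchy–Schwarz inequality to each of the two forms, and maximize over $M$.

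(ii) The Brenier map from $g$ to $z$ is $x\mapsto x-\nabla\psi(x)$, with $0\preceq\nabla^2\psi\preceq I$ and $\mathbb E\nabla\psi(g)=0$. The Gaussian Poincaré inequality gives

$$
d-s\le\mathbb E\|I-\nabla^2\psi(g)\|_{\rm HS}^2\le d-\mathbb E\operatorname{tr}\nabla^2\psi(g).
$$

Applying it also to $\nabla\psi$, we get

$$
\mathbb E|\nabla\psi(g)|^2\le\mathbb E\operatorname{tr}\nabla^2\psi(g)\le s .
\tag{A.1}
$$

Taking expectations in $\langle\nabla\psi(x)-\nabla\psi(g),x-g\rangle\ge0$ shows that $\langle\nabla\psi(x),x\rangle\ge-s$. By the change of variables formula, almost everywhere,

$$
\frac1{\phi(x-\nabla\psi)}=e^{\langle x,\nabla\psi\rangle-|\nabla\psi|^2/2}\det(I-\nabla^2\psi)\ge1-s-\tfrac12|\nabla\psi|^2-\operatorname{tr}\nabla^2\psi .
$$

The total variation distance is $\mathbb E(1-1/\phi(z))_+$, which is at most $3s$ by (A.1).

(iii) The lower bound follows from $\operatorname{Cov}z\preceq I$. The vector $z_t=(z+\sqrt t\,g)/\sqrt{1+t}$, with $g$ independent of $z$, has a density $e^{-P}$ with $I\preceq\nabla^2P\preceq(1+1/t)I$. Apply Caffarelli's theorem to the Brenier map from $g$ to $z_t$ and to its inverse. The Jacobian eigenvalues $x_i$ of this map lie in $[(1+1/t)^{-1/2},1]$, and $\mathbb E\sum(1-x_i)\le s$ by (A.1) for $z_t$. Since $-\log x\le(1-x)(1-\log x)$ on $(0,1]$,

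$$
\operatorname{ent}g-\operatorname{ent}z_t=-\mathbb E\sum\log x_i\le\big(1+\tfrac12\log(1+1/t)\big)s .
$$

De Bruijn's identity and the decrease of Fisher information under convolution give $\operatorname{ent}z_t\le\operatorname{ent}(z+\sqrt t\,g)\le\operatorname{ent}z+t\,\mathcal I(z)/2$.

(iv) Put $N=\mathbb E\,\Theta z^{\mathsf T}$. For $|u|=1$, $\|Nu\|_*\le\mathbb E|\langle z,u\rangle|\le1$. Choose $F(g)\in B$ measurably with $\langle F(g),Ng\rangle=\|Ng\|_*$, and let $J=\mathbb E[F(g)g^{\mathsf T}]$. The theorems of Hargé and Pisier give

$$
\mathbb E\|Ng\|_*=\operatorname{tr}(J^{\mathsf T}N)=\mathbb E\langle\Theta,Jz\rangle\le\mathbb E\|Jz\|\le\mathbb E\|Jg\|\le C\log(2d).\qquad∎
$$

*Proof of Lemma 3.3.* Let $\xi$ have density proportional to $e^{-V/q}\gamma_{q\Sigma}(\cdot-y)$, and put $z=(q\Sigma)^{-1/2}(\xi-\mathbb E\xi)$. Lemma A.1 applies to $z$. Differentiation under the integral gives $\nabla U_q=\mathbb E\nabla V(\xi)$ and

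$$
\begin{aligned}
S&=I-\operatorname{Cov}z, & S'&=-q^{-1/2}\,\mathbb E\,z^{\otimes3},\\
\partial_qU_q&=\operatorname{ent}g-\operatorname{ent}z, &\qquad \nabla^2U_q\,\Sigma^{1/2}&=q^{-1/2}\,\mathbb E\,\nabla V(\xi)z^{\mathsf T}.
\end{aligned}
$$

Parts (a) and (c) follow from (i) and (iv), since $\log(2d)\le2\log\lambda$. The gradient of the log-density of $z$ is $-z-q^{-1/2}\Sigma^{1/2}(\nabla V-\mathbb E\nabla V)$. By (6), $\mathcal I(z)\le2d+2\lambda^4\le4\lambda^4$. Part (b) follows from (iii) with $t=\lambda^{-6}/2$. ∎

*Proof of Lemma 3.1.* Use affine coordinates with $\Sigma=I$ and $a=0$. Let $W_0=V-\langle\theta,\cdot\rangle-\text{const}$ and $\phi=e^{-W_0}$, normalized by $\mathbb E\,\phi(g)=1$. Completing the square gives

$$
u(x):=-\log\mathbb E\,\phi(x+g)=U(y+x)-U(y)-\langle\theta,x\rangle .
$$

Thus $u$ is convex and nonnegative, $u(0)=0$, and $\mathbb E\,u(g/4)=\Gamma$.

The density $e^{u(x)}\phi\,\gamma_I(\cdot-x)$ has mean $x-\nabla u(x)$ and covariance $I-\nabla^2u(x)$. By Lemma A.1(ii), its total variation distance from $\gamma_I(\cdot-x)$ is at most $3\operatorname{tr}\nabla^2u(x)+|\nabla u(x)|$. Hence

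$$
\mathbb E(1-\phi(x+g))_+\le3\operatorname{tr}\nabla^2u(x)+|\nabla u(x)|+u(x).
\tag{A.2}
$$

Average this over $x=g'/8$, with $g'$ an independent copy of $g$. The function $m(t)=\mathbb E\,u(tg)$ is convex and nonnegative, with $m(0)=0$ and $m(1/4)=\Gamma$. Therefore $m(1/8)\le\Gamma$ and

$$
\mathbb E\operatorname{tr}\nabla^2u(g'/8)=8m'(1/8)\le64\Gamma .
$$

Also $u(x+x')\ge\langle\nabla u(x),x'\rangle_+$. Taking $x'=\sqrt3\,g/8$ shows that $\mathbb E|\nabla u(g'/8)|\le C\Gamma$. So (A.2) yields

$$
\mathbb E(1-\phi(\rho g))_+\le C\Gamma .
\tag{A.3}
$$

Let $\alpha=1-1/\rho$. For any $x$, log-concavity and (A.3) give

$$
1\ge e^{-u(\alpha x)}=\mathbb E\,\phi\big(\alpha x+(1-\alpha)\rho g\big)\ge\phi(x)^\alpha\,\mathbb E\,\phi(\rho g)^{1-\alpha}\ge\phi(x)^\alpha(1-C\Gamma).
$$

For $c_0$ small, it follows that $W:=W_0+C'\Gamma\ge0$ for an absolute $C'$. Since $\min\{1,W\}\le C'\Gamma+2(1-\phi)_+$, (A.3) proves (3) for covariance $\rho^2I$. Smaller covariances follow from (5).

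The identity in (4) is a completion of the square. It gives $e^{-U(y)}=D\,\mathbb E\,e^{-W(g)}$, and the inequalities in (4) follow from (3). ∎

## Appendix B. Gaussian sampling and Poisson summation

We prove Lemma 4.1, following Banaszczyk's argument for lattices [1]. Put $N=\Sigma^{-1/2}$. We use Talagrand's comparison theorem in the following form [21, Theorems 8.5.5 and 8.6.1]. If a random vector $Y$ satisfies $\mathbb P(|\langle Y,v\rangle|>s|Nv|)\le2e^{-s^2}$ for all $v$ and all $s>0$, then

$$
\mathbb P(\|Y\|_*>C[N]_u)\le2e^{-u^2}.
\tag{B.1}
$$

A translation of $\nu$ can be absorbed in $a$, so assume (14). Put

$$
\mathcal G(t)=e^{-2\pi^2\langle\Sigma t,t\rangle},\qquad
\varpi=\sum_{j,l,n}|x_jx_l|\operatorname{Dirac}_{\tau_l-\tau_j+Tn}.
$$

The measure $\varpi$ has mass one at the origin, and its other atoms satisfy $\|t\|_*\ge\lambda$. By Poisson summation, the error in the lemma is at most $\int_{t\ne0}\mathcal G(t-\omega)\,d\varpi(t)$.

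Let $\mathcal Z(\omega)=\int\mathcal G(t-\omega)\,d\varpi(t)$. Poisson summation with coefficients $|x_j|$ represents $\mathcal Z$ as the Fourier transform of a positive measure. Thus $\mathcal Z\le\mathcal Z(0)$ everywhere. Completing the square gives

$$
\int e^{\langle v,t-\omega\rangle}\mathcal G(t-\omega)\,d\varpi(t)\le\mathcal Z(0)\,e^{|Nv|^2/(8\pi^2)}.
$$

Let $Y$ equal $t-\omega$ with probability $\mathcal G(t-\omega)\varpi(\{t\})/\mathcal Z(0)$, and equal $0$ with the remaining probability. The last inequality and Markov's inequality verify the hypothesis of (B.1). Every nonzero atom has $\|t-\omega\|_*\ge\lambda/2$. For $C_0$ large, we conclude that

$$
\int_{t\ne0}\mathcal G(t-\omega)\,d\varpi(t)\le2e^{-u^2}\mathcal Z(0).
$$

At $\omega=0$ this gives $\mathcal Z(0)-1\le2e^{-4}\mathcal Z(0)$. So $\mathcal Z(0)\le2$, and the lemma follows. ∎

## Appendix C. Proof of the lower bounds

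We prove Proposition 2.4. For a lattice $\mathcal M\subset\mathbb Q^d$ and a convex body $K$, put

$$
n_K(\xi)=\frac{\#(K\cap(\xi+\mathcal M^*))}{\det\mathcal M}.
$$

This periodic function has mean $|K|$, and it is locally constant outside a closed null set. It therefore takes a value at least $|K|$, and a value at most $|K|$, at rational points.

Choose $T$ with $T\mathbb Z^d\subseteq\mathcal M$, and take $\mathcal M/T\mathbb Z^d$ as the nodes. Then $\Delta$ is the length of a shortest nonzero vector of $\mathcal M$. For $\xi\in T^{-1}\mathbb Z^d$, the unit vector $x_j=r^{-1/2}e^{-2\pi i\langle\xi,\tau_j\rangle}$ satisfies $\|\Phi_\tau x\|_{\ell^2}^2=T^dn_K(\xi)$. Thus, for any rational $\xi_0$ and a sufficiently divisible integer $T$,

$$
2\log\operatorname{cond}(\Phi_\tau)\ge\big|\log(n_K(\xi_0)/|K|)\big|,
\tag{C.1}
$$

with infinite values allowed. If $K\supseteq RB$, then $K-\xi_0$ has lattice width at least $2R\Delta$ with respect to $\mathcal L=\mathcal M^*$. Both assertions of the proposition therefore follow once we bound the right side of (C.1) from below by each of the two terms separately.

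*The first term.* Take $\mathcal M=m\mathbb Z^d$ with $m=\lceil\mathrm w\rceil$, $K=[-1,1]^d$ and $\xi_0=0$. Then $n_K(0)/|K|=(1+1/(2m))^d\ge e^{cd/\mathrm w}$.

*The second term.* By the Minkowski–Hlawka theorem and a small perturbation, there is a rational lattice $\mathcal M$ with $\Delta\ge2\mathrm w$ and $\det\mathcal M\le2|B|(2\mathrm w)^d$. Put

$$
h=10^{-5}\Big(\frac d{2\mathrm w}\Big)^2,\qquad K_0=(1-h)B,\qquad\Omega=B\setminus K_0 .
$$

By averaging, there is a rational $\xi_0$ such that $\Omega$ contains at most $|\Omega|\det\mathcal M$ points of $\xi_0+\mathcal M^*$. For each such point $z$, remove from $B$ the two caps on which $|\langle\xi,z/|z|\rangle|>1-h$. What remains is a symmetric convex body $K_1\supseteq K_0$ with $n_{K_1}(\xi_0)=n_{K_0}(\xi_0)$.

Each cap lies in a ball of radius $\sqrt{2h}$, and $|B|^2\le(2\pi e/d)^d$. The volume removed is therefore at most

$$
4|B|^2(2\mathrm w)^d(2h)^{d/2}|\Omega|\le4\big(2\pi e\sqrt{2\cdot10^{-5}}\big)^d|\Omega|\le\tfrac12|\Omega| .
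$$

Consequently,

$$
|K_1|\ge\tfrac12(|B|+|K_0|)\ge\sqrt{|B|\,|K_0|}\ge e^{dh/2}|K_0| .
$$

For one of the bodies $K_0,K_1$, the right side of (C.1) is at least $dh/4=cd^3/\mathrm w^2$. Both contain $RB$ with $R=1/2$, so $R\Delta\ge\mathrm w$. ∎
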